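# The Order of Uniqueness in Chebyshev Approximation by Linear Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite point set spanning $\mathbb R^n$ is to be approximated by a $k$-dimensional linear manifold so that the largest Euclidean distance is minimal. For $k=n-1$, Still and Streng proved that all local minimizers are strict of order 1 and that they persist, with a Lipschitz estimate, when the data are perturbed. We show that both conclusions fail for every $k$ with $1\le k\le n-2$, and we determine what replaces them. In this range the worst order of a strict local minimizer is $2^{\Theta(k(n-k))}$, and the worst Hölder exponent for its persistence is $2^{-\Theta(k(n-k))}$. The constants in the exponents are absolute. The positive statements follow from a known Łojasiewicz inequality. The main work is the construction of matching examples, in which the minimizer is even the unique global one.

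**Mathematics Subject Classifications (2020).** 41A52, 90C31, 14P10.

**Key words:** Chebyshev approximation, strong uniqueness, stability, outer radii, Łojasiewicz exponent.

## 1. Introduction

Fix integers $1\le k<n$ and put $j=n-k$. A $k$-dimensional linear manifold, or *$k$-flat*, can be written uniquely as
$$L=\{y\in\mathbb R^n\mid Py=x\},$$
where $P$ is an orthogonal projector of rank $j$ and $Px=x$. We identify $L$ with $(P,x)$ and put $\|L-L'\|^2=\|P-P'\|_F^2+\|x-x'\|^2$. The $k$-flats form an analytic manifold of dimension $(k+1)j$, and
$$\operatorname{dist}^2(y,L)=y^TPy-2x^Ty+\|x\|^2. \tag{1}$$
For a finite set $Y\subset\mathbb R^n$ we study the problem
$$(\mathrm{CH}_k)\qquad \min_L F_Y(L),\qquad F_Y(L)=\max_{y\in Y}\operatorname{dist}(y,L).$$
A flat $L^*$ is a *strict local minimizer of order $s$* if, for some $\gamma>0$ and all $L$ near $L^*$,
$$F_Y(L)\ge F_Y(L^*)+\gamma\|L-L^*\|^s. \tag{2}$$
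Thus an error $\varepsilon$ in the value allows an error of order at most $\varepsilon^{1/s}$ in the flat. Our theorems concern sets satisfying

**C1:** *The affine hull of $Y$ is $\mathbb R^n$.*

The case $k=n-1$ is the hyperplane problem of Still and Streng [9], who present it as one member of the family $(\mathrm{CH}_k)$. Under (C1) they prove that every local minimizer has order 1. Their Weak Stability Result adds that a perturbation of size $\eta$ leaves a local minimizer within distance $O(\eta)$. At the other extreme, approximation by a point, $F_Y^2$ is strongly convex and (2) holds with $s=2$.

We ask how much of this survives for $1\le k\le n-2$. Every strict local minimizer has order $2^{80k(n-k)}$ (Theorem 1). On the other hand, there are unique global minimizers whose least order is
$$s\ge\max\{4,\;2^{k(n-k)/1600}\}$$
(Theorem 2). In these examples, moving a single point by $O(\eta)$ leaves no local minimizer within distance $\eta^{1/(s-1)}$ (Theorem 3). For $k=\lfloor n/2\rfloor$ the worst order is therefore exponential in $n^2$. The constants have not been optimized, and no claim is made about data in general position.

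Section 2 contains the upper bound and some reductions. Section 3 treats lines and flats of codimension two. Section 4 gives the main construction, and Section 5 deals with stability.

The optimal values of $(\mathrm{CH}_k)$ are the outer radii of [5]. For approximation by lines and its sensitivity see [11, 6], and for the algebraic complexity of enclosing cylinders see [3]. Strong uniqueness of higher order is surveyed in [8]. We know of no earlier lower bound for the order in $(\mathrm{CH}_k)$ that grows with $n$. The closest results are the effective Łojasiewicz inequalities of Kollár [7] and of Basu and Mohammad-Nezhad [1]. For arbitrary polynomials, their exponential dependence on the number of variables is necessary, as the classical system $t_{\nu+1}=t_\nu^2$ shows (cf. [1, Example 1]). Repeated doubling of the order is also known for bar linkages [12].

The difficulty here is that the functions (1) are very special. Each depends on only $n$ parameters, while we need about $k(n-k)$ successive squarings. We obtain them from inner products between columns of orthogonal matrices. The index pattern is adapted from Strassen's degeneration of matrix multiplication to independent scalar products [10].

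## 2. Growth Conditions

We use the following result [1, Theorem 1]. Let $A\subset\mathbb R^N$ be compact, and let $f,g:A\to\mathbb R$ be continuous with $f^{-1}(0)\subset g^{-1}(0)$. Suppose that $A$ and the graphs of $f,g$ are defined by quantifier-free formulas in any finite number of polynomials of degree at most $d$, where $d\ge2$. Then $|g|^e\le C|f|$ on $A$, for some $C$ and some $e\le(8d)^{2(N+7)}$.

**THEOREM 1.** *Let $1\le k\le n-2$ and let $Y$ satisfy (C1). Then every strict local minimizer of $(\mathrm{CH}_k)$ has order $2^{80k(n-k)}$.*

*Proof.* Put $h=\min\{k,j\}$. Write $P=UU^T$ if $h=j$, and $P=I-UU^T$ otherwise, where $U\in\mathbb R^{n\times h}$. Let $g=\|L-L^*\|^2$ and $f=F_Y(L)^2-F_Y(L^*)^2$, and define
$$A=\{(U,x)\mid U^TU=I,\ Px=x,\ g\le\varepsilon\}.$$
For small $\varepsilon>0$, strictness gives $f\ge0$ and $f^{-1}(0)\subset g^{-1}(0)$ on $A$. The quoted result applies with $d=4$ and $N=nh+n\le4kj$. Since $f\le C(F_Y(L)-F_Y(L^*))$ on $A$, we obtain (2) with exponent $2e\le2^{40kj+71}\le2^{80kj}$. $\square$

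From now on, $c$ and $C$ are positive constants that may depend on the configuration and change from line to line. All our examples have the following local form.

**DEFINITION 1.** Let all points of $Y$ have distance $r>0$ from the $k$-flat $L^*$, and put $f_y(L)=\operatorname{dist}^2(y,L)-r^2$. Let $s\ge2$ be an integer. We call $(Y,L^*)$ a *valley of type $(k,j)$ and order $s$* if there are analytic coordinates $(\xi,\tau)\in\mathbb R^{(k+1)j-1}\times\mathbb R$, centred at $L^*$, such that near $L^*$
$$c(\|\xi\|+|\tau|^s)\le\max_{y\in Y}f_y\le\max_{y\in Y}|f_y|\le C(\|\xi\|+|\tau|^s). \tag{3}$$

In a valley, (2) holds with exponent $s$ and with no smaller exponent.

After a rigid motion we may assume $L^*=\mathbb R^k\times\{0\}$. We then write $y=(a,z)$ and $\hat a=(a,1)\in\mathbb R^{k+1}$. The flats near $L^*$ are the graphs $z=X\hat a$ with $X\in\mathbb R^{j\times(k+1)}$. If $A$ consists of the first $k$ columns of $X$, then
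$$\operatorname{dist}^2(y,L)=(z-X\hat a)^T(I+AA^T)^{-1}(z-X\hat a).$$
The derivative at $X=0$ in a direction $K$ is
$$-2z^TK\hat a. \tag{4}$$

**EXAMPLE 1.** Let $n=3$, $k=1$, $r=1$, and take the four points
$$\bigl(\pm\sqrt{3/2},\,0,\,1\bigr),\qquad \bigl(0,\,\pm\sqrt3/2,\,-1/2\bigr).$$
For the line $z=Aa+b$, with $A,b\in\mathbb R^2$, use the coordinates
$$\tau=\arctan A_1,\qquad \xi=(A_2,\ b_1,\ b_2-\beta),\qquad\text{where }\beta=\tfrac34\sin^2\tau.$$
For $\xi=0$ the squared distances are $\frac32\sin^2\tau+(1-\beta)^2$ and $\frac34\cos^2\tau+(\frac12+\beta)^2$. Both equal $1+\beta^2$. By (4),
$$f_y=\tfrac9{16}\sin^4\tau-2y^T\xi+o(\|\xi\|)\qquad\text{as }(\xi,\tau)\to0.$$
The origin is interior to the convex hull of the four points, so (3) holds. This is a valley of type $(1,2)$ and order 4.

**LEMMA 1.** *In a valley with $k\ge1$ and $j\ge2$, the vectors $z$ of the points $(a,z)\in Y$ span $\mathbb R^j$, and the vectors $\hat a$ span $\mathbb R^{k+1}$.*

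*Proof.* By (3) with $\tau=0$, the common kernel of the linear forms (4) has dimension at most 1. If all $z$ were orthogonal to some $v\ne0$, this kernel would contain all matrices $vg^T$ with $g\in\mathbb R^{k+1}$. If all $\hat a$ were orthogonal to some $v\neq0$, it would contain all $gv^T$ with $g\in\mathbb R^j$. Both spaces have dimension at least 2. $\square$

**LEMMA 2.** *Let $k\ge1$ and $j\ge2$. If there is a valley of type $(k,j)$ and order $s$, then there is one of order $s$ and of any type $(k',j')$ with $k'\ge k$, $j'\ge j$.*

*Proof.* It suffices to add one dimension. Take the set $Y\times\{\pm1\}$, with the flat $L^*\times\mathbb R$ for type $(k+1,j)$, or $L^*\times\{0\}$ for type $(k,j+1)$. The common distance is $r$ or $\sqrt{r^2+1}$, respectively.

The matrix $X$ acquires a new column or a new row $\zeta$, and $f_{(y,\pm1)}(X,0)=f_y(X)$. Reflection of the new coordinate exchanges the points $(y,\pm1)$ and replaces $\zeta$ by $-\zeta$. Hence
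$$f_{(y,\pm1)}(X,\zeta)=f_y(X)\pm g_y(X)^T\zeta+O(\|\zeta\|^2).$$
By (4), $g_y(0)=-2z$ in the first case and $g_y(0)=-2\hat a$ in the second. Lemma 1 gives $\max_y|g_y(X)^T\zeta|\ge c\|\zeta\|$ for small $X$.

Put $\rho=\|\xi\|+|\tau|^s$. The maximum of the new functions is at least $c\rho-C\|\zeta\|^2$, and also at least $c\|\zeta\|-C\rho$. A suitable convex combination of these bounds is at least $c(\rho+\|\zeta\|)$ near the origin. The upper bound in (3) is immediate. So (3) holds with $(\xi,\zeta)$ in place of $\xi$. $\square$

**LEMMA 3.** *Let $L^*$ be a strict local minimizer with value $r>0$. One can add finitely many points at distance less than $r$ from $L^*$ so that (C1) holds and $L^*$ becomes the unique global minimizer.*

*Proof.* The set $\{L\mid F_Y(L)\le r\}$ is compact, and $L^*$ is isolated in it. Removing $L^*$ leaves a compact set $\mathcal K$.

For $L\in\mathcal K$, choose a point of $L^*\setminus L$ and move it perpendicularly away from $L$ by slightly less than $r$. This gives a point $y$ with $\operatorname{dist}(y,L^*)<r<\operatorname{dist}(y,L)$. The second inequality persists near $L$, so finitely many such points exclude all of $\mathcal K$. Finally, add $n+1$ affinely independent points close to $L^*$. $\square$

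The added points do not change $F_Y$ near $L^*$. It therefore remains to construct valleys of high order.

## 3. Lines and Flats of Codimension Two

We proceed in two stages. A first set of points confines the flat to a submanifold, and a second set imposes equations on that submanifold.

Fix $L^*$ and $r>0$, and let $M$ be a $D$-dimensional analytic manifold of flats through $L^*$. A finite set $Y_0$ *supports* $M$ if

- $f_y=0$ on $M$ for all $y\in Y_0$, and
- every tangent direction at $L^*$ in which all $f_y$, $y\in Y_0$, have derivative $\le0$ is tangent to $M$.

A *chain of order $s$* is an analytic map $G=(G_1,\dots,G_D)$ on $M$, vanishing at $L^*$, with two properties. First, $G_1,\dots,G_{D-1}$ and some function $\tau$ are coordinates on $M$ centred at $L^*$. Second, $G_D$ vanishes to order exactly $s\ge2$ along the $\tau$-axis.

**LEMMA 4.** *Let $Y_0$ support $M$, and let $G$ be a chain of order $s$. Let $Y_1$ be a finite set such that, on $M$ near $L^*$,*
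$$c\|G\|\le\max\{0,\max_{y\in Y_1}f_y\},\qquad \max_{y\in Y_1}|f_y|\le C\|G\|. \tag{5}$$
*Then $(Y_0\cup Y_1,L^*)$ is a valley of order $s$.*

*Proof.* Put $\xi'=(G_1,\dots,G_{D-1})$ and $\rho=\|\xi'\|+|\tau|^s$. Since $G_D(\xi',\tau)=G_D(0,\tau)+O(\|\xi'\|)$, we have $c\rho\le\|G\|\le C\rho$ on $M$.

Extend $(\xi',\tau)$ to coordinates $(\zeta,\xi',\tau)$ on the space of flats, with $M=\{\zeta=0\}$. Let $\mu$ be the maximum of all $f_y$. The support property, compactness of the unit sphere and Taylor's formula give $\mu\ge c\|\zeta\|$. From (5) and Lipschitz continuity we get $\mu\ge c\rho-C\|\zeta\|$. Together these give $\mu\ge c(\rho+\|\zeta\|)$. Also $|f_y|\le C(\rho+\|\zeta\|)$ for every $y$. This is (3) with $\xi=(\zeta,\xi')$. $\square$

We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. The next construction places point sets in mutually orthogonal subspaces, as is done with polygons in the hardness proof of [4].

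**LEMMA 5.** *For every $N\ge1$ there is a valley of type $(1,4N-1)$ and order $2^N$.*

*Proof.* In $\mathbb C^N\times\mathbb C^N$ take
$$Y_0=\{(pe_l,\,p^2e_l)\mid 1\le l\le N,\ p^7=1\}.$$
Describe a line by a unit direction $(u,w)$ and its point $(a,b)$ nearest to the origin. Its squared distance from $(pe_l,p^2e_l)$ is
$$2+\|a\|^2+\|b\|^2-2\langle a_l,p\rangle-2\langle b_l,p^2\rangle-\bigl(\langle u_l,p\rangle+\langle w_l,p^2\rangle\bigr)^2. \tag{6}$$
Let $M$ consist of the lines with
$$w=a=0,\qquad u_l=\frac{e^{i\varphi_l/2}}{\sqrt N},\qquad b_l=-\frac{u_l^2}{4},$$
where $\varphi\in\mathbb R^N$ is small. Let $L^*$ correspond to $\varphi=0$. Since $2\langle u_l,p\rangle^2=|u_l|^2+\langle u_l^2,p^2\rangle$, expression (6) equals $r^2:=2-7/(16N)$ on $M$.

A tangent direction $(\dot u,\dot w,\dot a,\dot b)$ at $L^*$ satisfies $\sum_l\operatorname{Re}\dot u_l=0$. The derivative of (6) in this direction is
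$$T_l(p)=-\frac{\sum_m\operatorname{Re}\dot b_m}{2N}-\frac{\operatorname{Re}\dot u_l}{\sqrt N}-\Bigl\langle2\dot a_l+\frac{\dot w_l}{\sqrt N},p\Bigr\rangle-\Bigl\langle2\dot b_l+\frac{\dot u_l}{\sqrt N},p^2\Bigr\rangle-\Bigl\langle\frac{\dot w_l}{\sqrt N},p^3\Bigr\rangle.$$
Averaging over the seventh roots of unity gives
$$\sum_l\frac17\sum_p\bigl(1-\tfrac12\operatorname{Re}p^2\bigr)T_l(p)=-\tfrac12\sum_l\operatorname{Re}\dot b_l+\tfrac12\sum_l\operatorname{Re}\dot b_l=0.$$
The weights are positive. So if all $T_l(p)\le0$, they all vanish. A trigonometric polynomial of degree at most 3 with seven zeros is zero. Thus $\dot w=\dot a=0$ and $\dot b_l=-\dot u_l/(2\sqrt N)$. It follows that $\sum_l\operatorname{Re}\dot b_l=0$, and the constant terms then give $\operatorname{Re}\dot u_l=0$. The direction is tangent to $M$, so $Y_0$ supports $M$.

Now define
$$G_l=\cos\varphi_l-1+\sin\varphi_{l+1}\quad(l<N),\qquad G_N=\cos\varphi_N-1.$$
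The functions $G_1,\dots,G_{N-1}$ and $\tau=\varphi_1$ are coordinates. On the $\tau$-axis we have $\varphi_{l+1}\sim\varphi_l^2/2$, so $G$ is a chain of order $2^N$.

Put $v=(e^{i\varphi_l})_l$. Then $G_l=\langle h_l,v\rangle-1$, where $h_l=e_l+ie_{l+1}$ for $l<N$ and $h_N=e_N$. On $M$, the point $(0,th_l)$ has squared distance
$$t^2\|h_l\|^2+\frac{t(1+G_l)}{2N}+\frac1{16N}.$$
Since $r^2>1/(16N)$, this equals $r^2$ at $L^*$ for one positive and one negative value of $t$. Put these two points into $Y_1$, for each $l$. They satisfy $f_y=tG_l/(2N)$ on $M$, so Lemma 4 applies. $\square$

The remaining constructions use orthogonal matrices. Split $\mathbb R^n$ into $B\ge2$ blocks of size $d$, and put $\theta=1/B$. Consider the $d\times n$ matrices
$$O=(O_0,\dots,O_{B-1}),\qquad O_0=I,\quad O_g\in SO(d)\text{ near }I.$$
Then $\theta O^TO$ is a projector of rank $d$, and its first block row determines $O$. Define
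$$M_+=\{(\theta O^TO,0)\},\qquad M_-=\{(I-\theta O^TO,0)\}.$$
These are manifolds of flats of types $(n-d,d)$ and $(d,n-d)$. Let $L^*$ correspond to $O=(I,\dots,I)$, and take $r^2=\theta$ for $M_+$ and $r^2=1-\theta$ for $M_-$. For unit vectors $y$,
$$f_y=\pm\theta(\|Oy\|^2-1)\quad\text{on }M_\pm. \tag{7}$$
On $M_+$ this holds for every $y$. The trace argument below and the passage to the complementary projector appear for regular simplices in [2].

**LEMMA 6.** *Let $Y_0$ consist of all vectors $\pm e_a$ and all vectors $(\pm e_a\pm e_b)/\sqrt2$ with $a\ne b$ in the same block. Then $Y_0$ supports both $M_+$ and $M_-$.*

*Proof.* By (7), $f_y=0$ on $M_\pm$. Let $(\dot P,\dot x)$ be a tangent direction with $y^T\dot Py-2\dot x^Ty\le0$ on $Y_0$. The points $\pm e_a$ give $\dot P_{aa}\le-2|\dot x_a|$. Since $\operatorname{tr}\dot P=0$, we get $\dot x=0$ and $\dot P_{aa}=0$. The remaining points then show that all diagonal blocks of $\dot P$ vanish.

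Along a curve with this tangent, write the projector of rank $d$ (namely $P$ for $M_+$ and $I-P$ for $M_-$) as $\theta V^TV$, with $VV^T=BI$ and $V(0)=(I,\dots,I)$. The diagonal blocks give $\dot V_g+\dot V_g^T=0$. Hence the orthogonal blocks $\exp(t\dot V_g)$ produce a curve with the same tangent. Multiplying them on the left by $\exp(-t\dot V_0)$ does not change the projector and shows that this curve lies in $M_\pm$. $\square$

**LEMMA 7.** *For every $N\ge1$ there is a valley of type $(4N,2)$ and order $2^N$.*

*Proof.* Use $M_+$ with $d=2$ and $B=2N+1$. The blocks other than $O_0$ act as multiplication by numbers $v_l=e^{i\varphi_l}$ and $w_l=e^{i\psi_l}$, for $1\le l\le N$. Put $\varphi_{N+1}=0$, $v_{N+1}=1$ and
$$\ell_l=v_l+w_l-2-i(v_{l+1}-1).$$
Then
$$\operatorname{Re}\ell_l=\cos\varphi_l+\cos\psi_l-2+\sin\varphi_{l+1},\qquad \operatorname{Im}\ell_l=\sin\varphi_l+\sin\psi_l+1-\cos\varphi_{l+1}.$$
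Let $G$ consist of these $2N$ functions, with $\operatorname{Re}\ell_N$ last. The others have linear parts $\varphi_{l+1}$ and $\varphi_l+\psi_l$, so together with $\tau=\varphi_1$ they are coordinates. On the $\tau$-axis we find $\psi_l\sim-\varphi_l$, and $\varphi_{l+1}\sim\varphi_l^2$ for $l<N$. Hence $\operatorname{Re}\ell_N\sim-\tau^{2^N}$, and $G$ is a chain of order $2^N$.

For each $l$ and each $\omega\in\{\pm1,\pm i\}$ there is a fixed $y\in\mathbb C^B$ with $Oy=1+\omega\ell_l$. By (7), $f_y=\theta(2\operatorname{Re}(\omega\ell_l)+|\ell_l|^2)$. These points satisfy (5), and Lemmas 4 and 6 apply. $\square$

## 4. Flats of Intermediate Dimension

The preceding examples have about $n/4$ squaring steps. We now obtain a number of steps proportional to the number of entries of $O$.

**LEMMA 8.** *Let $H\ge2$ and $q\ge1$. There are valleys of order $2^{qH^2}$ of both types $(5H(3q+1),\,5H)$ and $(5H,\,5H(3q+1))$. Their points are normalized vectors from $\{0,\pm1\}^n$ with at most four non-zero entries.*

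*Proof.* We use $M_\pm$ with $d=5H$ and $B=3q+2$.

*Coordinates.* Split the indices of $\mathbb R^d$ into five sets $S,Z_0,Z_1,E_0,E_1$ of size $H$. Denote the standard basis vectors belonging to $S,Z_0,Z_1$ by $e_\sigma,e^0_\sigma,e^1_\sigma$, for $1\le\sigma\le H$.

Among $O_1,\dots,O_{B-1}$, declare $q$ matrices to be of class 0 and $2q+1$ to be of class 1. For a matrix of class $\iota$, order the indices so that $E_\iota$ comes first. The entries below the diagonal, in this order, are coordinates on $SO(d)$ near $I$, because the tangent space consists of the skew-symmetric matrices. All these entries together are our coordinates on $M_\pm$.

The columns with index in $E_\iota$ of a matrix of class $\iota$ are called *working columns of class $\iota$*. All their entries outside $E_\iota$ are among the coordinates.

Put $p=qH$. Name the working columns of class 0 as $b_1,\dots,b_p$. Among the $2p+H$ working columns of class 1, choose distinct ones
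$$a'_0,\dots,a'_p\qquad\text{and}\qquad a_i\quad(3\le i\le p+H-1).$$

*Steps.* A step is a pair $(l,\sigma)$ with $1\le l\le p$ and $1\le\sigma\le H$. It involves the column $b_l$ and one partner, namely
$$a'_{l-1}\ \text{ if }\sigma=1,\qquad a_{l+\sigma}\ \text{ if }1<\sigma<H,\qquad a'_l\ \text{ if }\sigma=H.$$
For a given $\sigma$, each column is involved in at most one step.

Number the steps lexicographically by $\nu=1,\dots,R$, where $R=pH=qH^2$. If step $\nu$ is $(l,\sigma)$, put $\sigma_\nu=\sigma$. Let $w_\nu=b_l$ if $\sigma<H$, and $w_\nu=a'_l$ if $\sigma=H$. Let $u_\nu$ be the other column of the step. For $\nu<R$, the column $w_\nu$ is also involved in step $\nu+1$.

For $\nu<R$ put $z_\nu=e^\iota_{\sigma_\nu}$, where $\iota$ is the class of $w_\nu$. Put $z_R=0$. The $3R-1$ quantities
$$t_\nu=\langle w_\nu,e_{\sigma_\nu}\rangle,\quad t'_\nu=\langle u_\nu,e_{\sigma_\nu}\rangle\quad(\nu\le R),\qquad t''_\nu=\langle w_\nu,z_\nu\rangle\quad(\nu<R) \tag{8}$$
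are distinct coordinates.

*The chain.* Let $G$ consist of the following functions:

- (a) all coordinates not listed in (8);
- (b) $\langle w_\nu,\ z_\nu-e_{\sigma_{\nu+1}}\rangle$ for $\nu<R$;
- (c) $\langle u_\nu-z_\nu,\ w_\nu\rangle$ for $\nu\le R$;
- (d) $\langle u_\nu-z_\nu-w_\nu,\ e_{\sigma_\nu}\rangle$ for $\nu\le R$.

Their number is $D=\dim M_\pm$. We take function (c) with $\nu=R$ as $G_D$.

The functions (a), (b), (d) are independent linear forms in the coordinates. Indeed, (d) equals $t'_\nu-t_\nu$, and (b) equals $t''_\nu-t_{\nu+1}$ or $t''_\nu-t'_{\nu+1}$. Their common zero set is parametrized by $t_1,\dots,t_R$, with $t'_\nu=t_\nu$ and $t''_\nu=t_{\nu+1}$.

On this set, a working column of class $\iota$ is supported in $S\cup Z_\iota\cup E_\iota$. Since $u_\nu$ and $w_\nu$ have different classes, only $S$ contributes to their inner product. With $t_{R+1}=0$, function (c) therefore becomes
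$$t_\nu^2+Q_\nu(t)-t_{\nu+1}, \tag{9}$$
where $Q_\nu$ is the sum of the products from the positions $\sigma'\ne\sigma_\nu$ in $S$.

We claim that *every product in $Q_\nu$ contains a factor $t_{\nu'}$ with $\nu'>\nu$.* Let step $\nu$ be $(l,\sigma)$.

- If $\sigma'>\sigma$, the entry of $b_l$ at $\sigma'$ belongs to the later step $(l,\sigma')$.
- If $\sigma'<\sigma<H$, the entry of $a_{l+\sigma}$ at $\sigma'$ is zero or belongs to the later step $(l+\sigma-\sigma',\sigma')$.
- If $\sigma'<\sigma=H$, the entry of $a'_l$ at $\sigma'$ is zero or belongs to the later step $(l+1,1)$.

This proves the claim. In particular $Q_R=0$.

For $\nu<R$, the linear part of (9) is $-t_{\nu+1}$. Hence $G_1,\dots,G_{D-1}$ and $\tau=t_1$ are coordinates on $M_\pm$. On the $\tau$-axis all $t_\nu$ are $O(\tau)$, and we show by downward induction that
$$t_{\nu+1}=(1+O(\tau))\,t_\nu^2\qquad(\nu<R). \tag{10}$$
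Suppose (10) holds for all indices larger than $\nu$. For small $\tau$ we then have $|t_{\nu'}|\le|t_{\nu+1}|$ for all $\nu'>\nu$. The claim gives $|Q_\nu|\le C|\tau||t_{\nu+1}|$, and the vanishing of (9) yields (10). Consequently $G_D=t_R^2\sim\tau^{2^R}$, and $G$ is a chain of order $2^R$.

*The points.* Regard the standard basis vectors of $\mathbb R^d$ as the columns of $O_0$. Each function in (a)–(d) then has the form $\langle O\alpha,O\beta\rangle$. Here $\alpha,\beta\in\{0,\pm1\}^n$ are non-zero, have disjoint supports, and have at most four non-zero entries together. Let $Y_1$ consist of the vectors $(\alpha\pm\beta)/\|\alpha\pm\beta\|$ for all these pairs.

Put $\Delta(\alpha)=\|O\alpha\|^2-\|\alpha\|^2$. This vanishes if $\alpha$ is supported in one block. For each of our pairs,
$$\Delta(\alpha\pm\beta)=\Delta(\alpha)+\Delta(\beta)\pm2\langle O\alpha,O\beta\rangle. \tag{11}$$
List the pairs in the order (a), (b), (c), (d). Each member of a pair is either supported in one block or is the difference of the two members of an earlier pair. For (c) with $\nu<R$, this holds because $\langle u_\nu,z_\nu\rangle$ occurs in (a). For (d), the earlier pair is the corresponding one in (c).

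Induction along the list, using (11), gives $|\Delta(\alpha\pm\beta)|\le C\|G\|$. By (7), this is the second inequality in (5).

For the first, put $\mu=\max\{0,\max_{Y_1}f_y\}$. On $M_+$ all $\Delta(\alpha\pm\beta)$ are at most $C\mu$, and on $M_-$ they are all at least $-C\mu$. Suppose inductively that $|\Delta(\alpha)|,|\Delta(\beta)|\le C\mu$. Using both signs in (11) gives $|\langle O\alpha,O\beta\rangle|\le C\mu$, and then $|\Delta(\alpha\pm\beta)|\le C\mu$. Hence $\|G\|\le C\mu$. Lemmas 4 and 6 complete the proof. $\square$

**THEOREM 2.** *Let $1\le k\le n-2$. There are a finite set $Y\subset\mathbb R^n$ satisfying (C1) and an integer*
$$s\ge\max\{4,\;2^{k(n-k)/1600}\}$$
*such that $(\mathrm{CH}_k)$ has a unique global minimizer, which is strict of order $s$ and of no smaller order.*

*Proof.* By Lemmas 2 and 3, it suffices to find a valley of the required order whose type $(k_0,j_0)$ satisfies $1\le k_0\le k$ and $2\le j_0\le j$. Put $h=\min\{k,j\}$ and $m=\max\{k,j\}$.

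If $hm\le3200$, Example 1 suffices. Otherwise $2^{hm/1600}>4$, and we distinguish two cases.

If $h<40$, put $N=\lfloor m/4\rfloor$. Then $N\ge m/8\ge hm/1600$. Use Lemma 5 if $m=j$, and Lemma 7 if $m=k$.

If $h\ge40$, put $H=\lfloor h/20\rfloor\ge2$ and $q=\lfloor m/(20H)\rfloor\ge1$. Then $5H\le h$ and $5H(3q+1)\le20qH\le m$, so one of the two types in Lemma 8 fits. Its order is $2^{qH^2}$, and
$$qH^2\ge\frac{mH}{40}\ge\frac{hm}{1600}.\qquad\square$$

## 5. Stability Aspects

Slow growth does not by itself rule out a Lipschitz estimate for persistence, since a perturbed problem might keep a local minimizer close to $L^*$. In a valley, however, one can remove all local minimizers from a comparatively large neighbourhood.

**THEOREM 3.** *Let $1\le k\le n-2$.*

i. *Let $Y$ satisfy (C1), let $L^*$ be a strict local minimizer, and put $\delta=2^{-80k(n-k)}$. If each point is moved by at most $\eta$, with $\eta$ small, the new problem has a local minimizer $L$ with $\|L-L^*\|\le C\eta^\delta$.*

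ii. *Let $Y$, $L^*$ and $s$ be as constructed in Theorem 2. There are $y_0\in Y$ and $v\in\mathbb R^n$ with the following property. For all small $\eta>0$, after $y_0$ is replaced by $y_0+\eta v$, there is no local minimizer with $\|L-L^*\|\le\eta^{1/(s-1)}$.*

*Proof.* i. The perturbation changes the objective by at most $\eta$. By Theorem 1, (2) holds with exponent $1/\delta$ on a compact neighbourhood of $L^*$. A minimizer $L$ of the new objective on this neighbourhood satisfies $\gamma\|L-L^*\|^{1/\delta}\le2\eta$. For small $\eta$ it is an interior point, and hence a local minimizer.

ii. The points added in Lemma 3 stay inactive near $L^*$, so we consider only the valley. Let $K\ne0$ be the tangent of its $\tau$-axis in the chart used for (4). Since $s\ge2$, we have $z^TK\hat a=0$ for all points. By Lemma 1, some point $y_0=(a,z)$ has $w:=K\hat a\ne0$. Put
$$v=(0,\ z-\Lambda w),$$
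where $\Lambda$ will be chosen large. Below, $c$ and $C$ do not depend on $\Lambda$, and $o(\cdot)$ refers to $\eta\to0$ with $\Lambda$ fixed.

Let $\tilde f_y$ denote the perturbed functions. Only the one for $y_0$ changes, and
$$\tilde f_{y_0}=f_{y_0}+\eta g+o(\eta)$$
in the $C^2$ norm near $L^*$, for an analytic function $g$. From $z\perp w$ and (4) we obtain
$$g(L^*)=2r^2,\qquad \partial_\tau g(L^*)=2\Lambda\|w\|^2.$$

Suppose that for a sequence $\eta\to0$ there are local minimizers $(\xi,\tau)$ within distance $\eta^{1/(s-1)}$ of $L^*$. Then $\xi\to0$, $|\tau|^{s-1}\le C\eta$ and $|\tau|^s=o(\eta)$. Put $\mu=\max_y\tilde f_y(\xi,\tau)$. The Kuhn–Tucker condition gives multipliers $\lambda_y\ge0$ with sum 1, supported on the points attaining $\mu$, such that
$$\sum_y\lambda_y\nabla\tilde f_y(\xi,\tau)=0. \tag{12}$$
Expand $\tilde f_y(0,\tau)$ about $(\xi,\tau)$ and sum with these weights. By (12) and (3),
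$$\mu=\sum_y\lambda_y\tilde f_y(0,\tau)+O(\|\xi\|^2)=2r^2\lambda_{y_0}\eta+o(\eta)+O(\|\xi\|^2). \tag{13}$$
Since $g>0$ near $L^*$, (3) also gives
$$\mu\ge c\|\xi\|-o(\eta),\qquad \mu\ge\tilde f_{y_0}(\xi,\tau)\ge2r^2\eta-C\|\xi\|-o(\eta). \tag{14}$$
The first inequality and (13) imply $\|\xi\|\le C\eta$. The two inequalities in (14) together imply $\mu\ge c\eta$. Returning to (13), we find $\lambda_{y_0}\ge c$.

Finally, $f_y(0,\tau)$ is analytic and $O(|\tau|^s)$. Hence
$$|\partial_\tau f_y(\xi,\tau)|\le C(\|\xi\|+|\tau|^{s-1})\le C\eta.$$
The $\tau$-component of (12) now yields
$$0\ge\bigl(c\Lambda\|w\|^2-C-o(1)\bigr)\eta.$$
This is impossible if $\Lambda$ was chosen large enough. $\square$

Since $s-1\ge\max\{3,\sqrt s\}$, the best Hölder exponent valid for all strict local minimizers under (C1) lies between
$$2^{-80k(n-k)}\qquad\text{and}\qquad\min\{1/3,\;2^{-k(n-k)/3200}\}$$
whenever $1\le k\le n-2$. Among flats of positive dimension, the first-order uniqueness and the Lipschitz persistence proved in [9] thus hold in general only for hyperplanes.
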